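# Exact Conditions for Normal Limits of MCMC Maximum Likelihood Draws in Regular Latent State Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

MCMC maximum likelihood uses $J$ copies of the latent states to sample from the $J$th power of the likelihood. The normal limit behind its standard errors has been proved for the invariant distribution. We study the draws themselves, with $J_g\to\infty$ copies at iteration $g$. We assume a compact convex parameter set, a smooth model with exponential moments and nonzero missing information, a unique nondegenerate interior maximum, and exact conditional draws. For the Gibbs sampler we also assume a nondecreasing schedule, a concave complete-data log-likelihood with some curvature, nondegenerate critical points, and no stationary point on the boundary. The normal limit then holds if and only if $J_g/J_{g-1}\to1$ and $\sum_g e^{-DJ_g}=\infty$, where $D$ is the depth of the deepest secondary mode. Even then the variance of the scaled draws can diverge. We next add a step that never evaluates the likelihood and uses an arbitrarily small expected fraction of extra latent draws. Without the additional assumptions, $J_g/J_{g-1}\to1$ alone is then necessary and sufficient, and the variance converges too.

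JEL Classification: C13, C15, C63

Key words: MCMC, Maximum Likelihood, Data Cloning, Simulated Annealing, Standard Errors.

## 1 Introduction

The likelihood of a latent state model is an integral that can rarely be computed. Jacquier, Johannes and Polson (2007), hereafter JJP, avoid it by running a Markov chain on the parameter and $J$ copies of the states. Their theorem states that the draws, centered at the maximum likelihood estimate (MLE) and multiplied by $\sqrt J$, become normal, and that their variance tends to the inverse observed information.

JJP's proof is a Laplace expansion of the invariant distribution. Two obstacles separate that distribution from the output of a run. First, the chain lags behind its target when $J$ changes. Second, the time it needs to leave a secondary mode can grow exponentially with $J$.

In this paper we determine exactly when the draws have the stated limit. We work with smooth models on a compact convex set, a unique regular MLE, and exact conditional draws, as set out in (A1)–(A3) below. Theorem 1 gives a necessary and sufficient condition on a nondecreasing schedule for the Gibbs sampler, under further concavity and nondegeneracy conditions. With a secondary mode, it excludes every schedule with $J_g/\log g\to\infty$. Theorem 2 removes this restriction by adding a *comparison step*. It needs neither the further conditions nor monotonicity, and it bounds the error at each iteration.

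The sampler is also that of Doucet, Godsill and Robert (2002). Limits of the invariant distribution are given by Hwang (1980) and, under the name of data cloning, by Lele, Nadeem and Schmuland (2010). The closest result on the chain that we know is that of Gaetan and Yao (2003), who prove convergence of a Metropolis variant to the global maximizers under logarithmic schedules. Theorem 1 identifies the limit law, proves necessity, and decides the critical schedules. Its series condition has the form found by Hajek (1988) for annealing on a finite set. Holley, Kusuoka and Stroock (1989) identify the critical constant for diffusions.

It is useful to contrast Theorem 2 with other fast methods. Global proposals permit rapid cooling when the objective can be evaluated (Bélisle, 1992). Rubenthaler, Rydén and Wiktorsson (2006) allow a simulated likelihood and polynomial cooling. They change the invariant distribution and bound the probability of an error of fixed size. Akyildiz et al. (2023) obtain finite-time bounds for a Langevin version of the method under strong log-concavity. Mendes (2026) proves normal limits for stochastic gradients started in the correct basin. Theorem 2 allows any starting point and arbitrary secondary modes.

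Section 2 describes the algorithms and states the results. Sections 3 and 4 examine the assumptions in JJP's two applications, and Section 5 concludes. All proofs are in the Appendix.

## 2 Simulation-based Inference with a Growing Number of Copies

The data $Y$ are fixed. For $\theta\in\Theta\subset\mathbb R^d$, write
$$f(\theta,x)=p(Y|x,\theta)p(x|\theta),\qquad \mathcal L(\theta)=\int f(\theta,x)\,dx,\qquad \ell=\log\mathcal L,$$
where $dx$ is a $\sigma$-finite measure. The smoothing density is $p_\theta=f(\theta,\cdot)/\mathcal L(\theta)$, with expectation $E_\theta$. Given a dominating density $\mu$, the target is $\pi_J\propto\mathcal L^J\mu$.

A *Gibbs step* from $\theta$ draws $X^1,\dots,X^J$ independently from $p_\theta$. It then draws $\theta^+$ from the density proportional to $\mu(\cdot)\prod_jf(\cdot,X^j)$. Its kernel $P_J$ is reversible for $\pi_J$.

A *schedule* is a deterministic sequence of positive integers $J_g$. The *Gibbs sampler* draws $\theta^{(g)}$ from $P_{J_g}(\theta^{(g-1)},\cdot)$.

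### 2.1 Regularity Conditions

We always assume the following.

**(A1)** $\Theta$ is compact and convex with nonempty interior, and $\mu$ is positive and Lipschitz on $\Theta$.

**(A2)** $f=e^h>0$ and $\mathcal L<\infty$. The function $h(\cdot,x)$ is $C^3$ on $\Theta$. Its derivatives of orders one to three are bounded by $M(x)$, where $\sup_\theta E_\theta e^{a_0M}<\infty$ for some $a_0>0$.

**(A3)** $\ell$ has a unique global maximizer $\hat\theta$. It is interior, and $H=-\nabla^2\ell(\hat\theta)$ is positive definite. The missing information $\mathrm{Var}_{\hat\theta}\nabla h(\hat\theta,X)$ is not the zero matrix.

For the Gibbs sampler we need two more conditions.

**(A4)** $\nabla^2h(\theta,x)\preceq-\kappa(x)\,\mathrm{Id}$, where $\kappa\ge0$ is not almost everywhere zero.

**(A5)** Every critical point of $\ell$ has a nonsingular Hessian. At every boundary point $\theta$, some $y\in\Theta$ satisfies $\nabla\ell(\theta)^\top(y-\theta)>0$.

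Under (A5) the critical points are interior and finite in number. Put $U=\ell(\hat\theta)-\ell$, and call a local maximizer of $\ell$ a *mode*. Define
$$u^*(m)=\inf_\gamma\max_sU(\gamma(s)),\qquad D=\max_{\text{modes }m\ne\hat\theta}\{u^*(m)-U(m)\},$$
where $\gamma$ ranges over continuous paths in $\Theta$ from $m$ to $\hat\theta$. We set $D=0$ if $\hat\theta$ is the only mode. Otherwise $D>0$.

For example, take the Cauchy location model, with $Y_i|X_i\sim N(\theta,1/X_i)$ and $X_i\sim\chi^2_1$. With $Y=(0,0,10)$, $\Theta=[-1,11]$ and constant $\mu$, all five conditions hold and $D>0$. The critical points are the three simple roots of $3\theta^3-50\theta^2+203\theta-10$.

### 2.2 Convergence Properties of the Gibbs Sampler

The scaled draws are $\psi^{(g)}=\sqrt{J_g}\,(\theta^{(g)}-\hat\theta)$.

**Theorem 1:** *Assume (A1)–(A5), and let $J_g\to\infty$ be nondecreasing. For the Gibbs sampler with any given initial distribution, the following are equivalent:*

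*(i) $\psi^{(g)}\Rightarrow N(0,H^{-1})$;*

*(ii) the law of $\psi^{(g)}$ tends to $N(0,H^{-1})$ in total variation;*

*(iii) $J_g/J_{g-1}\to1$ and $\sum_ge^{-DJ_g}=\infty$.*

**Proof:** See the Appendix.

Standard errors require convergence of the variance, which does not follow from the normal limit.

**Corollary:** *Assume (A1)–(A5) and $D>0$, and run the Gibbs sampler.*

*(a) Let $J_g=\lceil a\log(g+1)\rceil$ with $a>0$. If $aD\le1$, then (i) holds and $\mathrm{Var}(\psi^{(g)})\to H^{-1}$. If $aD>1$, both statements fail.*

*(b) For some nondecreasing schedule, (ii) holds and $\mathrm{Var}(\psi^{(g)})$ is unbounded.*

**Proof:** See the Appendix.

The proof of Theorem 1 also shows that a chain trapped at a secondary mode produces nearly normal draws around that mode. A normality test therefore cannot certify that the global maximum has been found.

### 2.3 Details of the Comparison Step

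Fix a distribution on the nonnegative integers with finite mean and unbounded support. Given $\theta$ and $J$, proceed as follows.

1. Draw $\vartheta$ uniformly on $\Theta$, and independently draw $N$ from the fixed distribution. Set a counter to zero.
2. In each of at most $NJ$ independent rounds, toss a fair coin.
   - On heads, draw $X\sim p_\theta$ and add one with probability $f(\vartheta,X)/\{f(\theta,X)+f(\vartheta,X)\}$.
   - On tails, draw $X\sim p_\vartheta$ and subtract one with probability $f(\theta,X)/\{f(\theta,X)+f(\vartheta,X)\}$.
3. If the counter reaches $J$, stop and move to $\vartheta$ with probability $\min\{1,\mu(\vartheta)/\mu(\theta)\}$. In all other cases stay at $\theta$.

This step is exactly reversible for $\pi_J$, despite the time limit. On average it uses at most $J\,E(N)$ latent draws, and $E(N)$ may be as small as desired. The *augmented sampler* makes a Gibbs step and then a comparison step at each iteration, both with $J=J_g$.

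The two coins rest on the acceptance ratio identity of Bennett (1976). Exact acceptance decisions from coin flips appear in Gonçalves, Łatuszyński and Roberts (2017), and with early stopping in Vats et al. (2022). Ball, Branke and Meisel (2018) use sequential acceptance rules for annealing under Gaussian noise. Here the counter raises the likelihood ratio to the power $J$ at a cost linear in $J$.

### 2.4 Convergence Properties of the Augmented Sampler

Let $r_g=|\log(J_g/J_{g-1})|$, and define
$$d_g=\int(1+|w|^2)\,\big|\mathrm{Law}(\psi^{(g)})-N(0,H^{-1})\big|(dw).$$
This distance controls total variation and the first two moments.

**Theorem 2:** *Assume (A1)–(A3), and run the augmented sampler. There are $C<\infty$, $\rho<1$ and $\bar r>0$, independent of the schedule and the initial distribution, such that*
$$d_g\le C\Big(J_g^{-1/2}+J_s\rho^{g-s}+\sum_{k=s+1}^g\rho^{g-k}r_k\Big)\tag{1}$$
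*whenever $1\le s\le g$ and $r_k\le\bar r$ for $s<k\le g$. For any schedule $J_g\to\infty$, monotone or not,*
$$\psi^{(g)}\Rightarrow N(0,H^{-1})\quad\text{if and only if}\quad J_g/J_{g-1}\to1.$$
*In that case $d_g\to0$, and so $\mathrm{Var}(\psi^{(g)})\to H^{-1}$.*

**Proof:** See the Appendix.

For fixed $J$, the error is $O(J^{-1/2})$ after $O(\log J)$ iterations. By contrast, (11) below shows that under (A1)–(A5) the Gibbs sampler can need order $e^{DJ}$ iterations.

For $J_g=\lceil e^{\sqrt g}\rceil$, the expected total number $n$ of latent draws is of order $J_g\log J_g$. The last draw then has root mean squared error $O(\sqrt{\log n/n})$ around the global MLE. When $D>0$, every schedule allowed by Theorem 1 has $J_g\le(2/D)\log g$ infinitely often. At those iterations the error of the Gibbs sampler is at least of order $(\log n)^{-1/2}$.

The constants in (1) depend on the model, on $\mu$ and on the law of $N$. Because the proposal is uniform, they can deteriorate exponentially with $d$.

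## 3 Application to Stochastic Volatility

Let $Y_t=e^{x_t/2}\epsilon_t$ and $x_t=\alpha+\delta x_{t-1}+\sigma_vv_t$ for $t\le T$. The shocks are independent standard normals, $x_0$ is fixed, and $T\ge2$. Following Olsen (1978), use the coordinates $\theta=(\alpha,\delta,1)/\sigma_v$. Then
$$h(\theta,x)=h_0(x)+T\log\theta_3-\tfrac12\sum_t(\theta_3x_t-\theta_1-\theta_2x_{t-1})^2 .$$

Take $\Theta$ compact and convex in $\{\theta_3>0\}$. The Hessian is negative semidefinite, and definite when $x_1\ne x_0$, which gives (A4). Condition (A2) holds because $M(x)\le C(1+|x|^2)$, $p(x|\theta)$ is Gaussian, and $p(Y|x)\le e^{-\sum x_t/2}$.

Conditions (A3) and (A5) depend on the data and must be assumed. The theorems concern exact draws of the volatility path. They do not cover the Metropolis updates that JJP use for this model.

## 4 Application to a Jump-Diffusion

In the discretized Merton model, $Y_t$ is a Gaussian vector plus $I_tZ_t$, where $I_t$ is Bernoulli and $Z_t$ is Gaussian. With $X=(I_t,Z_t)_{t\le T}$, the complete data form a regular minimal exponential family. In natural coordinates, $h=t(x)^\top\theta-T\Psi(\theta)$ with $\nabla^2\Psi\succ0$.

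Hence (A2) and (A4) hold on every compact convex subset of the natural parameter space. Such a set also excludes the singularities of the likelihood. The states can be drawn exactly, by drawing $I_t$ with $Z_t$ integrated out and then $Z_t$ given $I_t$. Under (A1), Theorem 2 therefore applies to every data set satisfying (A3), however many secondary modes there are.

## 5 Conclusion

Under (A1)–(A5) and a nondecreasing schedule, the normal limit for the Gibbs draws is equivalent to two conditions. The relative changes in $J$ must vanish, and the chain must have time to leave the deepest secondary mode. The comparison step removes the second condition and gives convergence of the variance under (A1)–(A3) alone. Metropolis updates of the states, unbounded parameter sets and singular information matrices are not treated here.

## Appendix: Convergence of the Draws

The positive constants $c,C$ may change from line to line. They may depend on fixed tolerances, but not on $J$, the number of steps or the starting point. We write $\omega_J$ for any quantity bounded in absolute value by $Ce^{-cJ}$.

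### A.1 One Gibbs step

Put
$$Q_\theta(\vartheta)=E_\theta[h(\vartheta,X)-h(\theta,X)],\qquad \Delta(\theta)=\max_\vartheta Q_\theta(\vartheta)\ge0,\qquad V_\theta=\mathrm{Var}_\theta\nabla h(\theta,X).$$
Since $f(\vartheta,x)\le f(\theta,x)e^{|\vartheta-\theta|M(x)}$, (A2) permits differentiation under the integral. Thus $\ell$ is $C^3$, $\Delta$ is continuous, and the usual EM relations hold (Louis, 1982):
$$Q_\theta(\vartheta)\le U(\theta)-U(\vartheta),\qquad\nabla Q_\theta(\theta)=\nabla\ell(\theta),\qquad-\nabla^2Q_\theta(\theta)=\nabla^2U(\theta)+V_\theta.\tag{2}$$

The gap in the first relation is $\mathrm{KL}(p_\theta\|p_\vartheta)$. By the second, it is at most $C|\theta-\vartheta|^2$. The inequality $\int p\wedge q\ge\frac12e^{-\mathrm{KL}(p\|q)}$ (Tsybakov, 2009, Lemma 2.6) gives
$$\int p_\theta^{\otimes J}\wedge p_\vartheta^{\otimes J}\ge\tfrac12e^{-CJ|\theta-\vartheta|^2}.\tag{3}$$
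We call $\int p\wedge q$ the *overlap*. Applying a common Markov kernel cannot reduce it.

The next lemma treats a Gibbs step as a noisy EM step, as in Sahu and Roberts (1999) and Nielsen (2000).

**Lemma 1:** *Let $\theta^+\sim P_J(\theta,\cdot)$ and fix $\epsilon>0$. Uniformly in $\theta$ and $n\ge0$:*

*(a) $\Pr\{Q_\theta(\theta^+)<\Delta(\theta)-\epsilon\}=\omega_J$.*

*(b) $P_J^n(\theta,\{U>U(\theta)+\epsilon\})=\omega_J$.*

*Let $z=\hat\theta$ or, under (A4)–(A5), let $z$ be any critical point. Put $I_z=-\nabla^2Q_z(z)$, $A_z=I_z^{-1}V_z$ and $S_z=I_z^{-1}+I_z^{-1}V_zI_z^{-1}$. For $\theta$ near $z$, $Q_\theta$ has a unique maximizer $\Phi(\theta)=z+A_z(\theta-z)+o(|\theta-z|)$, and:*

*(c) $\Pr\{\sqrt J|\theta^+-\Phi(\theta)|>t\}\le Ce^{-ct^2}$ for all $t\ge0$.*

*(d) $\sqrt J(\theta^+-\Phi(\theta))\Rightarrow N(0,S_z)$ as $(\theta,J)\to(z,\infty)$.*

*(e) If $z$ is a mode and $W_J=J(U-U(z))$, then $P_JW_J\le\lambda W_J+C$ near $z$, for some $\lambda<1$.*

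**Proof:** Let $\bar h(\vartheta)=J^{-1}\sum_j[h(\vartheta,X^j)-h(\theta,X^j)]$. Given the copies, $\theta^+$ has density proportional to $\mu e^{J\bar h}$. Apply Bernstein's inequality at the points of a finite net. Apply it also to $J^{-1}\sum_jM(X^j)$, which controls the Lipschitz constants of $\bar h$ and $\nabla^2\bar h$. For each $\epsilon'>0$, outside an event of probability $\omega_J$, this gives
$$\sup_\Theta|\bar h-Q_\theta|\le\epsilon',\qquad\sup_\Theta\|\nabla^2\bar h-\nabla^2Q_\theta\|\le\epsilon'.\tag{4}$$

(a) The functions $Q_\theta$ are uniformly Lipschitz and $\Theta$ is convex. So $\{Q_\theta\ge\Delta(\theta)-\epsilon/4\}$ has volume at least $c$. On (4) with $\epsilon'=\epsilon/4$, the conditional probability in question is at most $Ce^{-J\epsilon/4}$.

(b) We have $|\log(p_\theta/p_\vartheta)|\le|\theta-\vartheta|(M+C)$. By (A2), $\int p_\theta^2/p_\vartheta\le1+C|\theta-\vartheta|^2$ for nearby points. For $n\ge1$, $P_J^n(\theta,F)$ is the $p_\theta^{\otimes J}$-mean of a function with values in $[0,1]$ that does not depend on $\theta$. Cauchy–Schwarz therefore gives $P_J^n(\theta,F)^2\le CP_J^n(\vartheta,F)$ when $|\vartheta-\theta|\le1/J$ and $J$ is large. Integrate over these $\vartheta$ against $\pi_J$ and use invariance. For $F=\{U>U(\theta)+\epsilon\}$, we obtain $P_J^n(\theta,F)^2\le CJ^de^{-J\epsilon}$.

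(c) The point $z$ is the unique maximizer of $Q_z$, and $I_z\succ0$. This follows from (2) when $z=\hat\theta$, and from (A4) otherwise. The derivative of $\nabla Q_\theta(z)$ in $\theta$ at $z$ is $V_z$. The implicit function theorem and compactness give $\Phi$, its expansion, and a constant $b>0$ such that
$$Q_\theta(\vartheta)\le Q_\theta(\Phi(\theta))-2b|\vartheta-\Phi(\theta)|^2\quad\text{for all }\vartheta\in\Theta .$$

Let $\zeta=\sqrt J\nabla\bar h(\Phi(\theta))$, a normalized sum of centered independent vectors. Let $\Lambda(w)=J[\bar h(\Phi(\theta)+w/\sqrt J)-\bar h(\Phi(\theta))]$. On (4) with $\epsilon'=2b$, Taylor's formula gives
$$-|\zeta||w|-C|w|^2\le\Lambda(w)\le|\zeta||w|-b|w|^2.\tag{5}$$
The domain of $\Lambda$ contains a fixed ball around zero, so $\int e^\Lambda\ge ce^{-|\zeta|}$. If also $|\zeta|\le bt/2$, the conditional probability of $|w|>t$ is at most
$$Ce^{bt/2}\int_{|w|>t}e^{-b|w|^2/2}dw\le Ce^{-ct^2}.$$
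Only $t\le\sqrt J\,\mathrm{diam}\,\Theta$ matters. In that range, $\omega_J$ and Bernstein's bound on $\Pr(|\zeta|>bt/2)$ are both at most $Ce^{-ct^2}$.

(d) Lyapunov's theorem gives $\zeta\Rightarrow N(0,V_z)$. By (4), $\Lambda(w)-\zeta^\top w+\frac12w^\top I_zw\to0$ in probability, uniformly on compact sets. With the domination (5), the conditional law of $w$ approaches $N(I_z^{-1}\zeta,I_z^{-1})$ in total variation, in probability. This gives (d).

(e) Let $H_z=\nabla^2U(z)$. The matrix $A_z=\mathrm{Id}-I_z^{-1}H_z$ is self-adjoint for the inner product defined by $H_z$. Its eigenvalues lie in $[0,1)$, because $0\prec H_z\preceq I_z$. Hence $W_J(\Phi(\theta))\le\lambda_0W_J(\theta)$ near $z$, with $\lambda_0<1$. Since $|\nabla U|^2\le C(U-U(z))$ near $z$, Taylor's formula gives
$$W_J(\theta^+)\le(1+\epsilon)W_J(\Phi(\theta))+C_\epsilon J|\theta^+-\Phi(\theta)|^2.$$
Take $\epsilon$ small and use (c). ∎

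### A.2 Following a moving target

Let $m$ be a nondegenerate interior mode, with $H_m=\nabla^2U(m)$ and $W_J=J(U-U(m))$. Let $B\subset\Theta$ be a neighborhood of $m$ on which $U-U(m)\ge c|\theta-m|^2$. Write $\pi_J^B=\pi_J(\cdot|B)$, for real $J\ge1$.

In the variable $w=\sqrt J(\theta-m)$, Taylor's formula gives
$$\big|\mu e^{-W_J}1_B-\mu(m)e^{-w^\top H_mw/2}\big|\le CJ^{-1/2}(1+|w|^3)e^{-c|w|^2}.\tag{6}$$
In particular,
$$\int_Be^{-W_J}\mu\,d\theta\asymp J^{-d/2},\qquad\pi_J^B(W_J)=d/2+O(J^{-1/2}),\qquad\pi_J^B(W_J^2)\le C.\tag{7}$$

**Lemma 2:** *For $J\ge\underline J$, let $\tilde P_J$ be a kernel on $B$ that preserves $\pi_J^B$ and satisfies $\tilde P_JW_J\le\lambda W_J+C_0$, with $\lambda<1$. Suppose that $\tilde P_J(\theta,\cdot)$ and $\tilde P_J(\vartheta,\cdot)$ have overlap at least $\epsilon>0$ whenever $W_J(\theta)+W_J(\vartheta)\le4C_0/(1-\lambda)$.*

*Then, for suitable $C,\rho,\bar r$, bound (1) holds with $(m,H_m)$ in place of $(\hat\theta,H)$. It applies to the chain with these kernels, started in $B$ at time $s$, with all $J_k\ge\underline J$. Without the term $J_g^{-1/2}$, it bounds the total variation distance to $\pi^B_{J_g}$.*

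**Proof:** The contraction argument is that of Hairer and Mattingly (2011). Let $\beta=\epsilon/(2C_0)$ and $\|\nu\|_J=\int(1+\beta W_J)\,d|\nu|$. For $\theta\ne\vartheta$, put $t=W_J(\theta)+W_J(\vartheta)$, so that $\|\delta_\theta-\delta_\vartheta\|_J=2+\beta t$. Then
$$\|(\delta_\theta-\delta_\vartheta)\tilde P_J\|_J\le\begin{cases}2-\epsilon+\beta\lambda t,&t\le4C_0/(1-\lambda),\\2+\beta t(1+\lambda)/2,&\text{otherwise.}\end{cases}$$
Both bounds are at most $\rho_1(2+\beta t)$, with $\rho_1<1$ independent of $J$. Integrating over positive and negative parts, we see that $\tilde P_J$ contracts every difference of probability measures by the factor $\rho_1$.

Next, $\partial_J\pi_J^B=-J^{-1}\{W_J-\pi_J^B(W_J)\}\pi_J^B$. By (7), $\|\pi^B_{J_k}-\pi^B_{J_{k-1}}\|_{J_k}\le Cr_k$ when $r_k\le1$. Hence $e_k=\|\mathrm{Law}(\theta^{(k)})-\pi^B_{J_k}\|_{J_k}$ satisfies
$$e_k\le\rho_1\exp(r_k)\,e_{k-1}+Cr_k,\qquad e_s\le CJ_s.$$
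Choose $\bar r\le1$ with $\rho=\rho_1\exp(\bar r)<1$, iterate, and apply (6). ∎

### A.3 Proof of Theorem 2

*Reversibility.* Let
$$\Omega=\int\frac{f(\theta,x)f(\vartheta,x)}{f(\theta,x)+f(\vartheta,x)}\,dx.$$
In each round the counter rises with probability $p=\Omega/\{2\mathcal L(\theta)\}$ and falls with probability $q=\Omega/\{2\mathcal L(\vartheta)\}$. Exchanging $\theta$ and $\vartheta$ exchanges $p$ and $q$.

A path stopped on first reaching $J$ has exactly $J$ more rises than falls. Its probability is therefore $(p/q)^J$ times its probability after the exchange. Sum over paths of length at most $NJ$ and average over $N$. The acceptance probability $\alpha$ then satisfies
$$\pi_J(\theta)\alpha(\theta,\vartheta)=\pi_J(\vartheta)\alpha(\vartheta,\theta),\qquad\alpha(\theta,\vartheta)\le e^{-J(U(\vartheta)-U(\theta))}.\tag{8}$$
So the comparison kernel $R_J$, and hence $P_JR_J$, preserves $\pi_J$.

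*Drift.* Take $m=\hat\theta$, $B=\Theta$ and $W_J=JU$. Choose $\eta>0$ so that Lemma 1(e) holds on $\{U<2\eta\}$.

By Fatou's lemma and compactness, $\Omega\ge c$. If $U(\theta)\ge\eta$ and $U(\vartheta)\le\eta/2$, it follows that $p-q\ge c$. By Chebyshev's inequality, there is then a fixed $N_0$ such that the counter reaches $J$ within $N_0J$ rounds with probability at least $1/2$, for every $J$. Since $\Pr(N\ge N_0)>0$, we get $\alpha(\theta,\vartheta)\ge c$.

Each such move at least halves $W_J$. By (8), moves that increase $W_J$ add at most $\sup_{t>0}te^{-t}\le1$ to its mean. Thus, for some $c_1\in(0,1)$,
$$R_JW_J\le W_J+1-c_1W_J1_{\{U\ge\eta\}}\le(1-c_1)W_J+1+c_1J\eta .$$

On $\{U<2\eta\}$, the first inequality and Lemma 1(e) give $P_JR_JW_J\le\lambda W_J+C$. On $\{U\ge2\eta\}$ we have $J\eta\le W_J/2$. There Lemma 1(a) and (2) give $P_JW_J\le W_J+c_1J\eta/2+C$, and so $P_JR_JW_J\le(1-c_1/4)W_J+C$.

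The overlap condition follows from (3). Lemma 2, with $\underline J=1$, now proves (1). If $J_g\to\infty$ and $r_g\to0$, fix a large $s$ in (1) to obtain $d_g\to0$.

*Necessity of the ratio condition, for both samplers.* Suppose that $\psi^{(g)}\Rightarrow N(0,H^{-1})$. Then $\theta^{(g-1)}\to\hat\theta$ in probability. By Lemma 1(c), so does the outcome of the next Gibbs step. By (8) and dominated convergence, the comparison step, if present, moves with probability tending to zero.

Write $A,S,I$ for the matrices of Lemma 1 at $\hat\theta$. With probability tending to one,
$$\psi^{(g)}=\sqrt{J_g/J_{g-1}}\,\{A\psi^{(g-1)}+o_P(1)\}+w_g .$$
By Lemma 1(d), $(\psi^{(g-1)},w_g)\Rightarrow N(0,H^{-1})\otimes N(0,S)$.

Let $r\in[0,\infty]$ be a limit point of $J_g/J_{g-1}$. By (A3), $A\ne0$, so tightness excludes $r=\infty$. Therefore $H^{-1}=rAH^{-1}A^\top+S$. On the other hand, $A=\mathrm{Id}-I^{-1}H$ and $S=2I^{-1}-I^{-1}HI^{-1}$ give $H^{-1}=AH^{-1}A^\top+S$. Hence $r=1$. ∎

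### A.4 The cost of leaving a mode

Assume (A1)–(A5) from now on. A *critical value* is the value of $U$ at a critical point.

Around the modes choose disjoint closed balls $O_m$, interior to $\Theta$, on which $U$ is strongly convex and Lemma 1(e) holds. Choose a new $\eta>0$ so small that:

- distinct critical values differ by more than $2\eta$;
- $U>U(m)+2\eta$ on $\partial O_m$ for each mode $m$;
- $\{U\le\eta\}\subset O_{\hat\theta}$.

For a mode $m$ and a critical value $u$, put
$$B_m=O_m\cap\{U\le U(m)+\eta\},\qquad B^u=\bigcup_{U(m)=u}B_m,\qquad F^u=\{|U-u|\le\eta\}\setminus B^u .$$
Each $B_m$ is convex, and is open and closed relative to $\{U\le U(m)+\eta\}$.

Inner products and norms of functions now refer to the measure $e^{-JU}\mu\,d\theta$. Let $\hat\phi(X^1,\dots,X^J)$ be the conditional mean of $\phi$ given the copies. The operator $P_J$ is a conditional expectation followed by its adjoint, so its spectrum lies in $[0,1]$. Its Dirichlet form is
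$$\mathcal E(\phi)=\langle\phi,(1-P_J)\phi\rangle=\int\varrho\,e^{-JU}\mu\,d\theta,\qquad\varrho(\theta)=E_\theta^{\otimes J}(\phi(\theta)-\hat\phi)^2 .$$

The next lemma adapts the path and test function bounds used for diffusions by Holley, Kusuoka and Stroock (1989) and Bovier et al. (2004). Its two bounds match in their powers of $J$, which is why no such power appears in Theorem 1.

**Lemma 3:** *Let $D>0$ and let $J$ be large.*

*(a) For every mode $m\ne\hat\theta$ and bounded measurable $\phi$,*
$$e^{-JU(m)}\int_{|v|\le J^{-1/2}}\{\phi(m+v)-\phi(\hat\theta+v)\}^2dv\le Ce^{DJ}\mathcal E(\phi).$$

*(b) There are a critical value $u>0$ and a nonempty union $\mathcal T$ of sets $B_m\subset B^u$, both independent of $J$, with the following property. Some bounded $\phi_J$ equals $1$ on $\mathcal T$, equals $-1$ on $\{U\le u+\eta\}\setminus\mathcal T$, and has $\mathcal E(\phi_J)\le CJ^{-d/2}e^{-J(u+D)}$.*

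**Proof:** Fix a mode $m\ne\hat\theta$. Put $u^*=u^*(m)$, $\Gamma=\{U\le u^*\}$ and $G=\{U<u^*\}\cap\mathrm{int}\,\Theta$. Let $G_m$ be the component of $G$ containing $m$. By the definition of $u^*$, $\hat\theta\notin G_m$.

Call a relatively open subset of $\Theta$ *simple* if it meets exactly one component of $G$ and its intersection with $\Gamma$ lies in the closure of that component. Every $z\in\Gamma$ is of one of three kinds:

1. It has a simple neighborhood.
2. It is a mode with $U(z)=u^*$, and is isolated in $\Gamma$.
3. It is a *pass*: a critical point with $U(z)=u^*$ at which $\nabla^2U$ has exactly one negative eigenvalue, with unit eigenvector $e_z$. The hyperplane $z+e_z^\perp$ meets $\Gamma$ locally only at $z$, and cuts a neighborhood of $z$ into two simple halves.

At interior points this follows from continuity, the implicit function theorem and the Morse lemma. At a boundary point $z$, (A5) gives a direction into the interior along which $U$ strictly decreases near $z$. Translation in that direction carries all nearby points of $\Gamma$ through $G$ into one ball contained in $G$. So $z$ is of the first kind.

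(a) The components of $\{U\le u^*+\epsilon\}$ containing $m$ are compact, nested and contain $\hat\theta$. Their intersection is connected, so $m$ and $\hat\theta$ lie in one component of $\Gamma$.

Link two components of $G$ if they meet the two halves at a pass. By the classification, the resulting equivalence class is locally constant along that component of $\Gamma$. Hence there is a unit-speed polygonal path $\gamma$ from $m$ to $\hat\theta$ that stays in $G$ except at a finite set $\mathcal S$ of times. At those times it crosses a pass $z$ along $e_z$. The set $\mathcal S$ is nonempty because $\hat\theta\notin G_m$.

Along the path, $U(\gamma(s))\le u^*-c\,\mathrm{dist}(s,\mathcal S)^2$ and $|\nabla U(\gamma(s))|\le C\,\mathrm{dist}(s,\mathcal S)$. So, for $|v|\le J^{-1/2}$,
$$JU(\gamma(s)+v)\le Ju^*-cJ\,\mathrm{dist}(s,\mathcal S)^2+C.$$

By (3), $\{\phi(\theta)-\phi(\vartheta)\}^2\le C\{\varrho(\theta)+\varrho(\vartheta)\}$ when $|\theta-\vartheta|\le J^{-1/2}$. This is Le Cam's two-point bound. Divide the path at times $s_i$, with spacing between $J^{-1/2}/2$ and $J^{-1/2}$. By Minkowski's inequality, the square root of the integral in (a) is at most
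$$C\sum_i\Big(\int_{|v|\le J^{-1/2}}\varrho(\gamma(s_i)+v)\,dv\Big)^{1/2}\le C\{e^{Ju^*}\mathcal E(\phi)\}^{1/2}\sum_ie^{-cJ\,\mathrm{dist}(s_i,\mathcal S)^2}.$$
The last sum is bounded, and $u^*-U(m)\le D$.

(b) Choose $m$ attaining $D$, and let $u=U(m)$. Let $Z^*$ be the set of passes at which exactly one half meets $G_m$.

Near $z\in Z^*$, take the function $\pm e_z^\top(\theta-z)$ that is positive on that half. Near any other point, take the constant $1$ if the point lies in $\overline{G_m}$, and $-1$ otherwise. A partition of unity joins these into a Lipschitz function $\sigma$ that equals $\pm e_z^\top(\theta-z)$ near each $z\in Z^*$. By the classification, $\sigma>0$ on $\overline{G_m}\setminus Z^*$ and $\sigma<0$ on $\Gamma\setminus\overline{G_m}$.

Put
$$\phi_J=\max\{-1,\min\{1,\sqrt J\sigma\}\},\qquad\mathcal T=\{U\le u+\eta,\ \sigma>0\}.$$
Since $u+\eta<u^*$, we have $|\sigma|\ge c$ on $\{U\le u+\eta\}$. So $\phi_J$ takes the stated values. Also, each $B_{m'}\subset B^u$ is contained in $\mathcal T$ or disjoint from it.

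Suppose that $\mathcal T\setminus B^u$ were nonempty. It is compact and relatively open in $\{U\le u+\eta\}$. A minimizer of $U$ on it would be a mode $m'\in G_m$ with $U(m')<u$. Since $u^*(m')=u^*$, this contradicts the definition of $D$. Thus $\mathcal T$ has the stated form.

To bound $\mathcal E(\phi_J)$ we use two facts. A density proportional to $e^{-\Psi}$ on a convex set, with $\nabla^2\Psi\succeq k\,\mathrm{Id}$ and $k>0$, satisfies $\mathrm{Var}\,\phi\le k^{-1}E|\nabla\phi|^2$ for Lipschitz $\phi$ (Brascamp and Lieb, 1976). Multiplying the density by a function with values in $[c,C]$ costs at most a factor $C/c$ (Holley and Stroock, 1987).

Apply these with $\Psi=|\theta|^2/2-\sum_jh(\theta,X^j)$. The conditional variance of $\phi$ given the copies is at most $C\{1+\sum_j\kappa(X^j)\}^{-1}$ times the conditional mean of $|\nabla\phi|^2$.

By (A4), positivity and compactness, some $\kappa_0>0$ has $\inf_\theta p_\theta(\kappa\ge\kappa_0)>0$. A binomial variable $K$ with parameters $(J,p)$ has $E(1+K)^{-1}\le1/(Jp)$. Fubini's theorem therefore gives
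$$\mathcal E(\phi_J)\le\frac CJ\int|\nabla\phi_J|^2e^{-JU}d\theta\le C\int_{|\sigma|\le J^{-1/2}}e^{-JU}d\theta .$$
On the last domain, $U\ge u^*+c|\theta-z|^2-C/J$ near each $z\in Z^*$. Elsewhere on it, $U\ge u^*+c$ for large $J$, because $\sigma$ vanishes on $\Gamma$ only at $Z^*$. The integral is thus at most $CJ^{-d/2}e^{-Ju^*}$. ∎

### A.5 Proof of Theorem 1

Let $j_1<j_2<\cdots$ be the distinct values of the schedule. *Stage* $k$ consists of the $n_k$ iterations that use $j_k$, and $\xi_k$ is its last draw. The $j_k$ are distinct integers, so errors of size $\omega_{j_k}$ are summable over stages.

**Step 1: Estimates for fixed $J$.** By (2) and (A5), $\Delta>0$ away from the critical points. If $a$ is not a critical value, compactness gives $\epsilon>0$ with $U-\Delta\le a-3\epsilon$ on $\{U\le a+\epsilon\}$. Apply Lemma 1(a) and (2) to the first step, and Lemma 1(b) to the others. Then
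$$P_J^n(\theta,\{U>a-\epsilon\})=\omega_J\qquad\text{if }U(\theta)\le a+\epsilon,\ n\ge1.\tag{9}$$

Suppose that $U(\theta)\le U(m)+\eta$ and that the segment from $\theta$ to $\theta^+$ meets $\partial O_m$ at $y$. Then $Q_\theta(y)<-\eta$ by (2). Since $Q_\theta$ is concave and $Q_\theta(\theta)=0$, also $Q_\theta(\theta^+)<-\eta$. By Lemma 1(a), this has probability $\omega_J$. Together with (9), it shows that each of the following one-step events has probability $\omega_J$:

- leaving $B_m$;
- moving from $F^u$ to $B^u\cup\{U>u+\eta\}$.

Define the *restricted chain* on $B_m$ by rejecting all moves that leave $B_m$. It is reversible for $\pi_J^{B_m}$, and its kernel differs from $P_J$ by $\omega_J$ in total variation. By Lemma 1(e) and (3), it satisfies the hypotheses of Lemma 2 for large $J$.

Put $\Pi_{J,n}(m,m')=\pi_J^{B_m}P_J^n(B_{m'})$. Then
$$P_J^n(\theta,B_{m'})=\Pi_{J,n}(m,m')+\omega_J\qquad\text{for }\theta\in B_m,\ n\ge1.\tag{10}$$
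Indeed, for $n\le J$, the chains started from $\theta$ and from $\pi_J^{B_m}$ both remain in $B_m$, except with probability $\omega_J$. For $n>J$, Lemma 2 shows that their laws after $J$ steps already differ by at most $CJ\rho^J+\omega_J$.

**Step 2: Necessity.** Clearly (ii) implies (i), and Section A.3 shows that (i) implies the ratio condition. The series condition is automatic if $D=0$, so let $D>0$.

Take $u$, $\mathcal T$ and $\phi_J$ from Lemma 3(b). By reversibility and the spectral theorem,
$$\int_{\mathcal T}P_J^n(\theta,\{\phi_J=-1\})\,e^{-JU}\mu\,d\theta\le\langle\phi_J,(1-P_J^n)\phi_J\rangle\le n\,\mathcal E(\phi_J).$$
Each $B_m\subset\mathcal T$ has mass of order $J^{-d/2}e^{-Ju}$, by (7). Using (9) with $a=u+\eta$, and then (10), we obtain
$$P_J^n(\theta,\mathcal T^c)\le Cne^{-DJ}+\omega_J\qquad\text{for }\theta\in\mathcal T.\tag{11}$$

The Gibbs kernel has a positive density, so $\Pr(\xi_k\in\mathcal T)>0$ for every $k$. Suppose that $\sum_kn_ke^{-Dj_k}<\infty$. Then (11) shows that, with positive probability, $\xi_k\in\mathcal T$ for all large $k$. This contradicts (i).

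In the remaining steps we assume (iii) and prove (ii).

**Step 3: $U(\xi_k)$ converges.** Cover the noncritical values by countably many intervals $(a-\epsilon,a+\epsilon)$ from (9). By the Borel–Cantelli lemma, the following holds almost surely for each interval: for all large $k$, $U(\xi_k)\le a+\epsilon$ implies $U(\xi_{k+1})\le a-\epsilon$. So $[\liminf U(\xi_k),\limsup U(\xi_k)]$ contains no noncritical value. Hence $U(\xi_k)$ converges almost surely to a critical value.

**Step 4: Leaving secondary modes.** Fix a critical value $u>0$. We show that, almost surely, $\xi_k\notin B^u$ infinitely often. We may assume that $B^u$ is nonempty. In this step $m$ ranges over the modes with $U(m)=u$.

Let $\varphi=\sum_mv_m1_{B_m}$, $\phi=P_J^n\varphi$ and $\mathcal D=\langle\varphi,(1-P_J^n)\varphi\rangle$. For $t\in[0,1]$, both $(1-t^n)^2$ and $nt^{2n}(1-t)$ are at most $1-t^n$. Therefore
$$\|\varphi-\phi\|^2\le\mathcal D,\qquad n\,\mathcal E(\phi)\le\mathcal D.$$

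On the balls of radius $J^{-1/2}$ around $m$ and $\hat\theta$, $\varphi$ equals $v_m$ and $0$ respectively. On both balls, $e^{-JU}\mu\ge ce^{-Ju}$. So (7) and Lemma 3(a) give
$$\|\varphi\|^2\le CJ^{-d/2}e^{-Ju}\sum_mv_m^2\le C\|\varphi-\phi\|^2+Ce^{DJ}\mathcal E(\phi)\le C(1+e^{DJ}/n)\,\mathcal D.$$

The matrix $\Pi_{J,n}$, restricted to these modes, is self-adjoint and nonnegative definite for the weights $a_J(m)=\pi_J(B_m)/\pi_J(B^u)$. By the last display, its norm is at most $1-c\min\{1,ne^{-DJ}\}$. The same bound holds for its action on row vectors, in the norm $|x|_J^2=\sum_mx(m)^2/a_J(m)$.

By (7), $a_J(m)\ge c$ and
$$\partial_J\log a_J(m)=\sum_{m'}a_J(m')\,\pi_J^{B_{m'}}(U-u)-\pi_J^{B_m}(U-u)=O(J^{-3/2}).$$
Consequently $|x|_{j_k}\le e^{\beta_k}|x|_{j_{k-1}}$, where $\beta_k\ge0$ and $\sum_k\beta_k<\infty$.

For a large $k_0$, let $x_k(m)$ be the probability that $\xi_{k_0},\dots,\xi_k$ all lie in $B^u$ and $\xi_k\in B_m$. By (10),
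$$|x_k|_{j_k}\le\big(1-c\min\{1,n_ke^{-Dj_k}\}\big)e^{\beta_k}|x_{k-1}|_{j_{k-1}}+\omega_{j_k}.\tag{12}$$
The minima have an infinite sum by (iii), and the errors are summable. So $x_k\to0$, which proves the claim.

**Step 5: Leaving the other critical points.** We show that there is $c_0>0$ with the following property. For large $g$, from any $\theta^{(g)}\in F^u$, the chain enters $\{U<u-\eta\}$ within $C\log J_g$ steps with probability at least $c_0$.

Put $y=U-u$, and let $\delta(\theta)$ be the distance to the critical points of value $u$. Then $|y|\le C\delta^2$. For $\theta\in F^u$ we claim that
$$y(\theta^+)\le y(\theta)-c\,\delta(\theta)^2+\chi/J\le y(\theta)-b|y(\theta)|+\chi/J,\tag{13}$$
where $b\in(0,1)$, $\chi\ge0$ and $\Pr(\chi>t)\le Ce^{-ct}$.

Near a critical point $z$, we have $\Delta(\theta)\ge c|\nabla\ell(\theta)|^2\ge c|\theta-z|^2$ and $|\nabla U(\Phi(\theta))|\le C|\theta-z|$. Expanding $U$ around $\Phi(\theta)$ gives (13) with $\chi=CJ|\theta^+-\Phi(\theta)|^2$, and Lemma 1(c) bounds its tail. Elsewhere $\Delta\ge c$. There we take $\chi$ to be $CJ$ times the indicator of the exceptional event in Lemma 1(a).

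Write $y_k=y(\theta^{(k)})$, and let $\tau$ be the first exit time from $F^u$ after $g$. The exit has three phases.

*Approach.* Let $t_k=E[J_k\max\{y_k,0\};\tau>k]$. By (13) and the ratio condition, $t_k\le(1-b/2)t_{k-1}+C$. Thus $t_k\le C$ at some deterministic time $k\le g+C\log J_g$. So there is a constant $K_1$ such that, with probability at least $1/2$, either $\tau\le k$ or $J_ky_k\le K_1$.

*Displacement.* Suppose that $\tau>k$ and $J_ky_k\le K_1$. Put $J=J_{k+1}\le2J_k$. For any fixed $K_2$, the event $Jy_{k+1}\le-K_2$ has probability bounded away from zero for large $g$. If $J\delta(\theta^{(k)})^2$ exceeds a large constant, this follows from the first inequality in (13).

Otherwise $\theta^{(k)}=z+w/\sqrt J$, where $w$ is bounded and $z$ is a critical point of value $u$. This $z$ is not a mode, because $\theta^{(k)}\notin B^u$. Hence $\frac12v^\top\nabla^2U(z)v<-K_2-1$ on some open ball of vectors $v$. The laws $N(A_zw,S_z)$ give this ball a mass bounded below for bounded $w$. Lemma 1(d) gives the assertion.

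*Growth.* Suppose that $Jy_{k+1}\le-K_2$, and let $\chi_i$ be the variable in (13) at step $k+1+i$. If $K_2$ was chosen large enough, then with probability at least $1/2$,
$$\chi_i\le(b/2)K_2(1+b/2)^{i-1}\quad\text{for all }i\ge1\text{ up to the exit}.$$
The schedule is nondecreasing, so (13) gives $Jy_{k+1+i}\le-K_2(1+b/2)^i$ by induction. This forces an exit within $C\log J\le C\log J_g$ further steps.

Altogether, $\Pr(\tau\le g+C\log J_g)\ge c$. By Step 1, an exit during this period to anywhere other than $\{U<u-\eta\}$ has probability $\omega_{J_g}$. The claim follows.

**Step 6: The normal limit.** For a critical value $u>0$, let $E_u$ be the event $U(\xi_k)\to u$. By Step 4, almost surely on $E_u$, $\xi_k\in F^u$ infinitely often. At every such large $k$, Step 5 and (9) with $a=u-\eta$ bound the conditional probability of $E_u$ by $1-c_0/2$. Lévy's zero-one law gives $\Pr(E_u)=0$.

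By Step 3, $\xi_k\to\hat\theta$ almost surely. Applying (9) within each stage, we get $\Pr(\theta^{(g)}\in B_{\hat\theta})\to1$.

Given $g$, let $s$ be the largest integer with $s+J_s\le g$. Then $s\to\infty$ and $J_s\le g-s\le J_{s+1}$. From time $s$ to time $g$, couple the sampler with the restricted chain on $B_{\hat\theta}$. The coupling fails with probability at most
$$\Pr(\theta^{(s)}\notin B_{\hat\theta})+CJ_{s+1}e^{-cJ_{s+1}},\tag{14}$$
which tends to zero. By Lemma 2, the restricted chain has
$$d_g\le C\Big(J_g^{-1/2}+J_s\rho^{J_s}+\sup_{k>s}r_k\Big)\to0 .$$
This proves (ii). ∎

### A.6 Proof of the Corollary

(a) Let $aD>1$. The series converges, so (i) fails. By (11) and (9), each of $\mathcal T$ and $B_{\hat\theta}$ contains all late $\xi_k$ with positive probability. These sets are a positive distance apart. So the trace of the variance of $\psi^{(g)}$ at the end of stage $k$ is at least $cj_k$.

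Now let $aD\le1$. Then (iii) holds. For large $k$ we also have $j_{k+1}=j_k+1$ and $n_k\ge ce^{Dj_k}$. Three facts follow for late stages.

- By (12), from any point of $B^u$ with $u>0$, one of a bounded number of following stages ends outside $B^u$ with probability at least $1/2$. By (9), it ends in $\{U\le u+\eta\}$, up to an error $\omega_{j_k}$.
- By Step 5 and (9), from $F^u$ the next stage ends in $\{U\le u-\eta\}$ with probability at least $c_0/2$.
- By (9) and a finite cover, $U(\xi_k)$ descends through any compact interval of noncritical values in a bounded number of stages, up to an error $\omega_{j_k}$.

There are finitely many critical values. So some fixed $L$ satisfies $\Pr(\xi_{k+L}\in B_{\hat\theta}\mid\xi_k)\ge c$ for all large $k$. By (9), $q_k=\Pr(\xi_k\notin B_{\hat\theta})$ then obeys
$$q_{k+L}\le(1-c)q_k+\omega_{j_k}.$$
Hence $q_k=\omega_{j_k}$, and (9) gives $\Pr(\theta^{(g)}\notin B_{\hat\theta})=\omega_{J_g}$.

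In Step 6 we now have $J_g\le J_s+1$ for large $g$, so (14) is $\omega_{J_g}$. Since $|\psi^{(g)}|^2\le CJ_g$, failure of the coupling contributes $o(1)$ to $d_g$. Thus $d_g\to0$, and the variance converges.

(b) Take $j_k=k$ and $n_k=\lceil e^{Dk}/\{k\log(k+1)\}\rceil$. Condition (iii) holds, and therefore so does (ii). By (11), for a large fixed $k_0$,
$$\Pr(\xi_k\in\mathcal T)\ge c\prod_{i=k_0}^k\Big(1-\frac C{i\log(i+1)}\Big)\ge c(\log k)^{-C}.$$
Meanwhile $\Pr(\xi_k\in B_{\hat\theta})\to1$. The trace of the variance of $\psi^{(g)}$ at the end of stage $k$ is therefore at least $ck(\log k)^{-C}$, which tends to infinity. ∎
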